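# THE ADJUGATE GAIN: STOCHASTIC ROOT FINDING ON A BOX WITHOUT MONOTONICITY OR DESCENT

Claude

*Autonomous unpublished manuscript*

Let $f$ be an unknown $C^3$ map from a box in $\mathbb R^k$, $k\ge2$, to $\mathbb R^k$, observed with error. Blum's Robbins-Monro procedure requires $f$ to point away from its root. Ruppert's (1985) procedure requires $\|f\|^2$ to have no other stationary point. We show that both requirements can be dropped if Ruppert's gain is replaced by the adjugate of his finite-difference Jacobian, the box is parametrized periodically, and the step sizes are not square summable. Suppose that $f$ has a root, that all its roots are interior and nonsingular, and that the errors follow a smooth location-scale model with a regular density and moments of all orders. Then the recursion converges almost surely to a root from every starting point. No artificial noise or search is used. With suitable batch sizes, one Newton step from the pooled data has Ruppert's efficient normal limit. Conversely, square summable steps fail on an open set of functions. Moreover, every analytic, orthogonally equivariant gain that is not a scalar multiple of the adjugate, and does not vanish on all singular matrices, has a root-free attractor for some $f$.

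*AMS subject classifications.* Primary 62L20; secondary 65H10.
*Key words and phrases.* Stochastic approximation, global Newton method, spurious attractor, evolving sets, asymptotic efficiency.

## 1. Introduction.

An experimenter chooses $x$ in $Q=[0,1]^k$ and observes a vector $Y(x)$ with unknown mean $f(x)\in\mathbb R^k$. The aim is to solve $f(\theta)=0$. In an example of Ruppert (1985), $x$ lists the doses of several drugs and $f(x)$ lists the mean departures of the responses from their targets. We take each dose to have a permitted range, which gives the box.

Blum's (1954) recursion $X_{n+1}=X_n-a_nY_n$ is consistent when, roughly, $(x-\theta)^tf(x)>0$ for $x\ne\theta$. To avoid this condition, Ruppert estimates the derivative $D(X_n)$ of $f$ by a matrix $D_n$ of finite differences, estimates $f(X_n)$ by an independent mean $f_n$, and sets

$$X_{n+1}=X_n-an^{-1}B_nD_n^tf_n, \tag{1.1}$$

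with $B_n$ positive definite. This is a descent method for $\|f\|^2$, and it needs $D^t(x)f(x)\neq0$ for $x\ne\theta$. Ruppert points out that Blum's procedure may be the better one when this fails. He also notes that (1.1) is closer to Gauss-Newton than to Newton-Raphson.

We ask whether some other function of the same matrix $D_n$ gives a recursion that needs neither condition. The answer is the adjugate, $\operatorname{adj}M$, which is the polynomial matrix equal to $(\det M)M^{-1}$ for nonsingular $M$.

We first remove the boundary of $Q$. Put

$$\varphi(z)=(\sin^2\pi z_1,\dots,\sin^2\pi z_k)^t,\qquad F=f\circ\varphi,$$

and let $J$ be the derivative of the periodic function $F$. The procedure is

$$Z_{n+1}=Z_n-a_n(\operatorname{adj}J_n)F_n,\qquad X_n=\varphi(Z_n). \tag{1.2}$$

Here $F_n$ and $J_n$ are formed by Ruppert's design. Thus $F_n$ is the mean of $r_n$ observations at $\varphi(Z_n)$. For column $i$ of $J_n$, take the means of $m_n$ observations at each of $\varphi(Z_n\pm c_ne_i)$ and divide their difference by $2c_n$. All design points lie in $Q$, and $m_n=r_n=1$ is allowed.

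Two properties of the adjugate are used. First, each of its entries is a sum of products of entries from distinct columns. The columns of $J_n$ are conditionally independent, so

$$E_n(\operatorname{adj}J_n)=\operatorname{adj}(E_nJ_n), \tag{1.3}$$

however noisy $J_n$ may be. Here $E_n$ denotes expectation given the data before stage $n$. The mean motion of (1.2) is therefore close to

$$\dot z=-h(z),\qquad h=(\operatorname{adj}J)F. \tag{1.4}$$

Second, the columns of $\operatorname{adj}J$ have zero divergence (Piola's identity; Evans, 2010, Section 8.1.4). Hence

$$\operatorname{div}h=k\det J,\qquad Jh=(\det J)F. \tag{1.5}$$

The second equation gives $h^t\nabla\|F\|^{-k}=-k\|F\|^{-k}\det J$, and so

$$\operatorname{div}(\|F\|^{-k}h)=0\quad\text{wherever }F\neq0. \tag{1.6}$$

Away from the roots, then, the flow (1.4) preserves a smooth measure. It decreases $\|F\|$ where $\det J>0$ and increases it where $\det J<0$. It may circulate forever, but it cannot compress a region that contains no root. We prove that the observation errors carry the process out of every such region, provided that their accumulated variance is infinite. Each nonsingular interior root of $f$ gives $2^k$ roots of $F$ per period cell. Half of them have $\det J>0$, and these attract. Consequently no boundary, degree or orientation condition is needed.

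Later work has not removed the difficulty for ordinary recursions. The regularized gain $(\epsilon I+D^tD)^{-1}D^t$ of Chen, Devraj, Lu, Bušić and Meyn (2020) is again a descent rule. Hsieh, Mertikopoulos and Cevher (2021) show that a wide class of Robbins-Monro schemes for min-max problems can converge to attractors containing no root.

Global convergence has been obtained by other means. Annealing (Gelfand and Mitter, 1991; Maryak and Chin, 2008) gives convergence in probability under logarithmically slow cooling. Yakowitz (1993) combines stochastic approximation with a global search. Engquist, Ren and Yang (2022) and Huynh and Engquist (2026) add noise with state-dependent variance to gradient and Newton iterations. The mere existence of a consistent estimate is therefore not our claim. What appears to be new is that a plain Robbins-Monro recursion, with polynomially decreasing steps and no added noise, converges almost surely under only local conditions at the roots. We also show that, within a natural class of gains, only the Newton direction is free of spurious attractors.

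We close the introduction with the deterministic background and the sources of the proof. Equation (1.4) is the global Newton flow of Branin (1972) and Smale (1976), and (1.6) is the identity behind Kronecker's integral for the degree. Smale's convergence theorem requires a boundary condition and a generic start on the boundary. From other starts the flow can fail on an open set (Brent, 1972). Dereziński and Mahoney (2019) use an identity like (1.3) to debias distributed Newton steps. For diffusions, exit time bounds that are uniform over incompressible drifts are known (Berestycki, Kiselev, Novikov and Ryzhik, 2010). In (1.2), however, discretization and finite differencing may compress volume at the same order as the noise spreads it. We handle this by adapting the concave-profile method of Lovász and Simonovits (1993) and the evolving sets of Morris and Peres (2005).

## 2. Notation and assumptions.

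Throughout, $k\ge2$ and $Z_1$ is an arbitrary fixed point. The Euclidean norm of a vector or matrix is $\|\cdot\|$, and $e_i$ is the $i$th unit vector. Let $\mathbb T=\mathbb R^k/\mathbb Z^k$, and let $|A|$ be the Lebesgue measure of a Borel set $A\subset\mathbb T$. The letters $c$ and $C$ denote positive constants that may change from line to line. Relations between random variables hold with probability one.

The assumptions on the function and the errors are as follows.

**F1.** $f$ is $C^3$ on a neighborhood of $Q$ and has at least one root in $Q$.

**F2.** Every root $\theta\in Q$ is an interior point, and $D(\theta)$ is nonsingular.

**E.** An observation at $x$ equals $f(x)+\sigma(x)\varepsilon$. The matrix $\sigma$ is nonsingular and $C^2$ on a neighborhood of $Q$. The errors $\varepsilon$ of the different observations are i.i.d., with mean $0$, covariance $I$ and moments of all orders. They have a bounded density that is bounded away from $0$ near the origin.

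For the constants of the procedure, let $a_n,c_n>0$, let $m_n,r_n$ be positive integers, and put

$$\kappa_n=c_nm_n^{1/2},\qquad b_n=a_n\kappa_n^{-(k-1)},\qquad t_n=b_n^2/a_n .$$

**A1.** $\kappa_n=O(1)$, $c_n=O(t_n)$, and $t_n=O(n^{-\alpha})$ for some $\alpha>0$.

**A2.** $\sum b_n^2=\infty$.

REMARKS ON THE ASSUMPTIONS. By Sard's theorem, $f-y$ satisfies F2 for almost every target $y$. Under F2 the roots are finite in number.

The number $b_n$ is the scale of the random part of step $n$, so A2 is the opposite of the usual Robbins-Monro condition. The ratio $t_n$ corresponds to the temperature in annealing, and here it decreases polynomially. From A1,

$$a_n=O(b_n),\qquad b_n=O(t_n),\qquad a_nc_n=O(b_n^2),\qquad b_n^2=o(a_n). \tag{2.1}$$

With A2 this gives $\sum a_n=\infty$. Both A1 and A2 hold, with $b_n=n^{-1/2}$, for

$$m_n=r_n=1,\qquad c_n=n^{-1/(2k)},\qquad a_n=n^{-1+1/(2k)}, \tag{2.2}$$

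and for

$$m_n=n,\qquad a_n=c_n=n^{-1/2},\qquad r_n=[n^\gamma],\quad\gamma>1. \tag{2.3}$$

Neither choice depends on $f$ or on the errors.

## 3. Theorems.

**THEOREM 3.1.** *Assume* F1, E, A1 *and* A2. *Then $\liminf\|f(X_n)\|=0$. If* F2 *holds as well, then $X_n$ converges to a root of $f$.*

Let $\tilde Z_n,\tilde J_n,\tilde F_n$ be the averages of $Z_i,J_i,F_i$ over $i\le n$, with weights proportional to $r_i$. Define

$$\hat\theta_n=\varphi(\tilde Z_n-\tilde J_n^{-1}\tilde F_n),$$

with any value if $\tilde J_n$ is singular. Let $N_n$ be the total number of observations in stages $1,\dots,n$.

**THEOREM 3.2.** *Assume* F1, F2, E *and* (2.3). *Let $\theta$ be a root with $P(X_n\to\theta)>0$, and let $S=\sigma(\theta)\sigma^t(\theta)$. Conditionally on $X_n\to\theta$,*

$$N_n^{1/2}(\hat\theta_n-\theta)\to_{\mathscr L}N\big(0,\,D^{-1}(\theta)SD^{-t}(\theta)\big).$$

The next theorem shows that A2 cannot be omitted.

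**THEOREM 3.3.** *There is a nonempty $C^3$-open set of functions $f$, each satisfying* F1 *and* F2 *with exactly one root, with the following property. If $\sigma=I$, the errors are standard normal,* A1 *holds and $\sum b_n^2<\infty$, then $P(\liminf\|f(X_n)\|>0)>0$ for every $Z_1$.*

The last theorem concerns the gain. Call a map $G$ from $k\times k$ matrices to $k\times k$ matrices *equivariant* if

$$G(R_1MR_2)=R_2^tG(M)R_1^t \tag{3.1}$$

for all orthogonal $R_1,R_2$ with $\det R_1=\det R_2$. Examples are $\operatorname{adj}M$, $M^t$, $(\epsilon I+M^tM)^{-1}M^t$ and their linear combinations.

**THEOREM 3.4.** *Let $G$ be real analytic and equivariant, and nonzero at some singular matrix. Suppose that for some nonsingular $M$, $G(M)$ is not a scalar multiple of $\operatorname{adj}M$. Then there is a $C^\infty$ function $f$, satisfying* F1 *and* F2 *with exactly one root, for which*

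$$\dot z=-G(J(z))F(z) \tag{3.2}$$

*has an asymptotically stable invariant circle on which $F\ne0$.*

## 4. Proofs.

Except in the proof of Theorem 3.2, we regard $Z_n$ as a point of $\mathbb T$. The following preliminaries and Lemmas 4.1 to 4.4 assume F1, E and A1.

Put $\Sigma=\sigma\circ\varphi$. Let $\xi_{n0}$ and $\xi_{ni}^\pm$ be the sums of the errors in the $2k+1$ batches of stage $n$, each divided by the square root of its batch size. Their moments of each order are bounded in $n$. Let $\bar J_n(z)$ and $W_n(z)$ be the matrices with $i$th columns

$$\frac{F(z+c_ne_i)-F(z-c_ne_i)}{2c_n}\quad\text{and}\quad\frac{\Sigma(z+c_ne_i)\xi^+_{ni}-\Sigma(z-c_ne_i)\xi^-_{ni}}2 .$$

The adjugate is homogeneous of degree $k-1$. So $Z_{n+1}=T_n(Z_n)$, where the $T_n$ are the independent random maps

$$T_n(z)=z-b_nH_n(z),\qquad H_n=\operatorname{adj}(\kappa_n\bar J_n+W_n)\,(F+r_n^{-1/2}\Sigma\xi_{n0}). \tag{4.1}$$

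Let $\Xi_n=C(1+\|\xi_{n0}\|+\sum_{i,\pm}\|\xi_{ni}^\pm\|)^k$, with $C\geq1$ so large that $\Xi_n$ bounds the $C^2$ norm of $H_n$. Then $\sup_nE\Xi_n^p<\infty$ for every $p$. Since $F$ is $C^3$, we have $\bar J_n-J=O(c_n)$ in $C^1$ norm. By (1.3) and (2.1),

$$b_nEH_n=a_n(\operatorname{adj}\bar J_n)F=a_nh+O(b_n^2)\quad\text{in }C^1\text{ norm}. \tag{4.2}$$

Therefore, for any $V\in C^2(\mathbb T)$,

$$V(Z_{n+1})=V(Z_n)-a_n(h^t\nabla V)(Z_n)+b_n\chi_n+O(b_n^2\Xi_n^2), \tag{4.3}$$

where the $\chi_n$ are martingale differences whose moments of each order are bounded.

Finally, define

$$\Omega_n=\{\Xi_n\le b_n^{-1/2}\},\qquad P_n(z,A)=P(T_n(z)\in A,\ \Omega_n).$$

Because $b_n=O(n^{-\alpha})$, the Borel-Cantelli lemma shows that $\Omega_n$ occurs for all large $n$.

**LEMMA 4.1.** *If $\rho\in C^2(\mathbb T)$, then for large $n$ and all $A$,*

$$\int_{\mathbb T}P_n(z,A)\rho(z)\,dz=\int_A\{\rho+a_n\operatorname{div}(\rho h)+O(b_n^2)\}\,dy,$$

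*where the $O$ term is uniform on $\mathbb T$.*

PROOF. For large $n$, on $\Omega_n$, the derivative of $b_nH_n$ has norm at most $1/2$. So $T_n$ is a diffeomorphism of $\mathbb T$. If $y=T_n(z)$, then $z=y+b_nH_n(y)+O(b_n^2\Xi_n^2)$, and

$$\rho(z)/\det T_n'(z)=\rho(y)+b_n\operatorname{div}(\rho H_n)(y)+O(b_n^2\Xi_n^2).$$

Change variables from $z$ to $y$ and take the expectation over $\Omega_n$. Extending the expectation of the first two terms to the whole sample space changes it by $O(b_n^2)$, since $1\le b_n^2\Xi_n^4$ and $b_n\Xi_n\le b_n^2\Xi_n^3$ off $\Omega_n$. Now apply (4.2). □

**LEMMA 4.2.** *For $n\geq2$, $Z_n$ has a density. Let $U$ be uniform on $[0,1]^k$. For each $\eta>0$ there are $\epsilon,\ell>0$ such that, for all large $n$ and all $A$,*

$$P_n(z,A)\ge\epsilon P(z+\ell b_nU\in A)\quad\text{whenever }\|F(z)\|\ge\eta. \tag{4.4}$$

PROOF. Write $H_n(z)=(\operatorname{adj}M)y$ as in (4.1). The factors $M$ and $y$ are independent and have densities.

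We first study the map $M\mapsto(\operatorname{adj}M)y$ for fixed $y\ne0$. For a rotation $R$ we have $\operatorname{adj}(RM)y=(\operatorname{adj}M)R^ty$, so we may take $y=\|y\|e_1$. Now $(\operatorname{adj}M)e_1$ is the vector product $v(M')$ of the last $k-1$ rows $M'$ of $M$. The map $v:\mathbb R^{k(k-1)}\to\mathbb R^k$ commutes with rotations and is homogeneous of degree $k-1$. It is therefore a submersion wherever $v\neq0$, which is almost everywhere. Hence $H_n(z)$ has a density, and the first assertion follows.

Consider the image under $v$ of Lebesgue measure on a ball centered at $0$. Its density is bounded below on some open set and so, by rotation, on a spherical shell. Multiplying $M'$ by $u\in(0,1)$ keeps it in the ball and multiplies volumes in both spaces by $u^{k(k-1)}$. The same lower bound thus holds on every smaller dilate of the shell. It therefore holds almost everywhere on a ball centered at $0$.

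Next let $p_m$ be the density of a normalized sum of $m$ errors. Each $p_m$ is bounded below near $0$. Since $p_1$ is bounded, $p_m$ converges uniformly to the standard normal density (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). Also, $\kappa_n$ is bounded, and it tends to $0$ along any subsequence on which $m_n$ is bounded. So for each $C_1$ there is $\eta_0>0$ such that, for all large $n$,

$$p_{m_n}(u)\ge\eta_0\quad\text{for }\|u\|\le\eta_0+C_1\kappa_n.$$

Column $i$ of $M$ equals $u$ exactly when

$$\xi_{ni}^+=\Sigma^{-1}(z+c_ne_i)\{2u-2\kappa_n\bar J_n(z)e_i+\Sigma(z-c_ne_i)\xi_{ni}^-\}.$$

The right side has norm at most $C_1(\|u\|+\|\xi_{ni}^-\|+\kappa_n)$ for a fixed $C_1$. Hence, for a small $\eta_1>0$, the law of $M$ restricted to the event $\{\max_i\|\xi_{ni}^-\|\le\eta_1\}$ has density at least $c$ on $\{\|M\|\le\eta_1\}$.

Lastly, $E\|y\|\ge\eta$ and $E\|y\|^2\le C$. By the Paley-Zygmund and Chebyshev inequalities, the event $\{\|y\|\ge\eta/2,\ \|\xi_{n0}\|\le C\}$ has probability at least $c$. On the intersection of the events just described $\Xi_n$ is bounded, so $\Omega_n$ occurs if $n$ is large. Thus the law of $H_n(z)$, restricted to $\Omega_n$, has density at least $c$ on a fixed ball centered at $0$. This gives (4.4). □

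For a compact set $K\subset\mathbb T$, consider the recursion of measures

$$\nu_{n+1}(A)=\int_KP_n(z,A)\,\nu_n(dz),\qquad A\subset K,\quad n\ge n_0. \tag{4.5}$$

Call $K$ *leaky* if, for every large $n_0$ and every $\nu_{n_0}$ with bounded density, $\nu_n(K)\to0$. The recursion is linear and does not increase mass. By truncation, the same conclusion then holds for any integrable density. One solution of (4.5) is

$$\nu_n(A)=P(Z_n\in A;\ Z_i\in K\text{ and }\Omega_i\text{ occurs for }n_0\le i<n).$$

Since $Z_{n_0}$ has a density and $\Omega_n$ occurs eventually,

$$\text{if }K\text{ is leaky, then }Z_n\notin K\text{ infinitely often.} \tag{4.6}$$

The next lemma is the main step.

**LEMMA 4.3.** *Assume also* A2. *If $K$ is compact, $|K|<1$ and $F\ne0$ on $K$, then $K$ is leaky.*

PROOF. Choose a positive $\rho\in C^2(\mathbb T)$ that equals $\|F\|^{-k}$ near $K$, and put $d\mu=\rho\,dz$. Fix $A\subset K$ with $s=\mu(A)>0$. Write $b=b_n$ and $g(z)=P_n(z,A)$. Below, $n$ is large, and neither the constants nor the required size of $n$ depend on $A$. By (1.6) and Lemma 4.1,

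$$\int g\,d\mu\le(1+C_0b^2)s. \tag{4.7}$$

We first show that $g$ is not too close to an indicator function. Apply Lemma 4.2 on a neighborhood of $K$, and let $q(z)=P(z+\ell bU\in A)$. This vanishes outside that neighborhood. Inside it, (4.4) for $A$ and for its complement gives $g\ge\epsilon q$ and $1-g\ge\epsilon(1-q)$. Hence $\min(g,1-g)\ge\epsilon q(1-q)$ on $\mathbb T$.

Let $d(v)=|A\setminus(A+v)|$, and let $U'$ be an independent copy of $U$. Then

$$\int q(1-q)\,dz=E\,d(\ell b(U-U')).$$

Let $N$ be a positive integer and $L=N\ell b$. The density of $L(U-U')$ on $\mathbb T$ is at most $(1+1/L)^k$, and $\int|A\cap(A+v)|\,dv=|A|^2$. Since $d$ is subadditive,

$$N\int q(1-q)\,dz\ \ge\ E\,d(L(U-U'))\ \ge\ |A|\{1-|A|(1+1/L)^k\}.$$

Choose $\eta>0$ with $|K|^{1/k}+\eta<1$, and take $N=\lceil|A|^{1/k}/(\eta\ell b)\rceil$. The expression in braces is then at least $1-(|K|^{1/k}+\eta)^k$. Because $\rho$ is bounded above and below,

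$$\int\min(g,1-g)\,d\mu\ge c_0\min(s,\,bs^{1-1/k}) \tag{4.8}$$

for a constant $c_0>0$.

Now let $\tau$ be uniform on $(0,1)$, and let $\Lambda=\mu\{g>\tau\}$. By (4.7), $E\Lambda-s\le C_0b^2s$. Also,

$$E|\Lambda-s|\ge E\{(\Lambda-s)\operatorname{sign}(\tfrac12-\tau)\}=\int\min(g,1-g)\,d\mu .$$

Since $2(s-\Lambda)^+=|\Lambda-s|-(\Lambda-s)$, $s\le\mu(\mathbb T)$ and $b\to0$, (4.8) yields

$$E(s-\Lambda)^+\ge\tfrac14c_0\min(s,\,bs^{1-1/k}). \tag{4.9}$$

For $B>0$ define

$$\psi(s)=\int_0^su^{-1/2}e^{-Bu}\,du .$$

The function $-\psi''(s)=\{(2s)^{-1}+B\}\psi'(s)$ is positive and decreasing. So for all $u\ge0$,

$$\psi(u)\le\psi(s)+\psi'(s)(u-s)+\tfrac12\psi''(s)\{(s-u)^+\}^2 .$$

Put $u=\Lambda$ and take expectations. By Jensen's inequality and (4.9),

$$E\psi(\Lambda)\le\psi(s)-b^2s\psi'(s)\Big[\frac{c_0^2}{32}\big(\tfrac12+Bs\big)\min(b^{-2},s^{-2/k})-C_0\Big].$$

As $B\to\infty$, the infimum of $(\frac12+Bs)s^{-2/k}$ over $0<s\le\mu(\mathbb T)$ tends to infinity. We may therefore fix $B$ so that the bracket is at least $1$ for all such $s$ and all large $n$. Since $\psi(s)\le2s^{1/2}$, we have $s\psi'(s)\ge\lambda\psi(s)$ with $\lambda=\frac12e^{-B\mu(\mathbb T)}$. Thus

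$$E\psi(\Lambda)\le(1-\lambda b_n^2)\,\psi(\mu(A)). \tag{4.10}$$

This also holds when $\mu(A)=0$, because then $\Lambda=0$ by Lemma 4.1.

Suppose that $\nu_n(A')\le C_n\psi(\mu(A'))$ for every $A'\subset K$. By (4.5) and (4.10),

$$\nu_{n+1}(A)=E\,\nu_n(K\cap\{g>\tau\})\le C_nE\psi(\Lambda)\le C_n(1-\lambda b_n^2)\psi(\mu(A)).$$

If $\nu_{n_0}$ has bounded density, the supposition holds at $n_0$ with a finite constant. Hence $\nu_n(K)\le C\prod_{i=n_0}^{n-1}(1-\lambda b_i^2)$, which tends to $0$ by A2. □

**LEMMA 4.4.** *Assume also* A2. *Let $F(\zeta)=0$ and $\det J(\zeta)\ne0$, and let $\delta>0$ be small enough. Then either $\|Z_n-\zeta\|\ge\delta$ for all large $n$, or $Z_n\to\zeta$. If $\det J(\zeta)<0$, then $P(Z_n\to\zeta)=0$.*

PROOF. The first part uses the standard window estimate of the ODE method; see Benaïm (1999). Near $\zeta$,

$$h(z)=\det J(\zeta)\,(z-\zeta)+O(\|z-\zeta\|^2).$$

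Let $V\in C^2(\mathbb T)$ equal $\|z-\zeta\|^2$ for $\|z-\zeta\|\le2\delta$ and exceed $4\delta^2$ elsewhere. Let $\iota$ be the sign of $\det J(\zeta)$. For small $\delta$, $\iota h^t\nabla V>0$ on $\{0<V\le4\delta^2\}$.

Consider (4.3). By Borel-Cantelli, $t_n\Xi_n^2\to0$. So the remainder is $o(a_n)$, and the steps of $Z_n$ tend to $0$. Let $n'$ be the first index with $\sum_{i=n}^{n'}a_i\ge1$. Then $\sum_{i=n}^{n'}b_i^2=O(n^{-\alpha})$. Burkholder's and Minkowski's inequalities give, for every $p\ge2$,

$$E\max_{n\le l\le n'}\Big|\sum_{i=n}^lb_i\chi_i\Big|^p=O(n^{-\alpha p/2}).$$

The maximum therefore tends to $0$. Splitting a longer sum into such windows shows that $|\sum_{i=n}^lb_i\chi_i|\le o(1)(1+\sum_{i=n}^la_i)$ as $n\to\infty$, uniformly in $l\ge n$.

Let $0<u<v\le4\delta^2$. If $n$ is large and $V(Z_i)\in[u,v]$ for $n\le i\le l$, it follows that

$$\iota\{V(Z_{l+1})-V(Z_n)\}\le o(1)-c\sum_{i=n}^la_i .$$

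So $V(Z_n)$ cannot stay in $[u,v]$ forever. It crosses $[u,v]$ in the direction $\iota$ only finitely often, and hence only finitely often in all. If $\liminf V(Z_n)\le\delta^2$, the finiteness of the crossings forces $V(Z_n)$ to converge, and the limit must be $0$.

Now let $\det J(\zeta)<0$, and let $K$ be a small closed ball about $\zeta$. Apply Lemma 4.1 with $\rho=1$. By (1.5) and (2.1), $\int P_n(z,A)\,dz\le(1-ca_n)|A|$ for $A\subset K$ and large $n$. Each step of (4.5) thus multiplies an upper bound for the density by $1-ca_n$. So $K$ is leaky, and (4.6) applies. □

PROOF OF THEOREM 3.1. Since $F$ has a root, the set $\{\|F\|\ge\eta\}$ has measure less than $1$ for every $\eta>0$. Lemma 4.3 and (4.6) give $\liminf\|f(X_n)\|=0$.

Under F2, $F$ has finitely many roots in $\mathbb T$. At each of them,

$$\det J(\zeta)=\det D(\varphi(\zeta))\prod_{i=1}^k(\pi\sin2\pi\zeta_i)\ne0 .$$

Let $K$ be the complement of the open $\delta$-balls about these roots, with $\delta$ as in Lemma 4.4. By Lemma 4.3 and (4.6), one of the balls is visited infinitely often. By Lemma 4.4, $Z_n$ converges to its center $\zeta$, and $\det J(\zeta)>0$. Hence $X_n\to\varphi(\zeta)$. □

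PROOF OF THEOREM 3.2. The steps tend to $0$, so $Z_n$ also converges in $\mathbb R^k$. Up to a null set, $\{X_n\to\theta\}$ is a countable disjoint union of events $\{Z_n\to\zeta\}$ with $\varphi(\zeta)=\theta$ and $\det J(\zeta)>0$. Fix one that has positive probability, and let $O_p$ and $o_p$ refer to it. Write $u_n=Z_n-\zeta$ and $R_n=\sum_{i\le n}r_i$. Since $\gamma>1$, $N_n\sim R_n\sim n^{1+\gamma}/(1+\gamma)$.

Under (2.3), $\kappa_n=1$ and $b_n=a_n$. By (4.1) and (1.3),

$$E_nH_n(Z_n)=\det J(\zeta)\,u_n+O(\|u_n\|^2+c_n\|u_n\|),\qquad E_n\|H_n(Z_n)\|^2\le C(\|u_n\|^2+r_n^{-1}).$$

For small $\delta$ and large $n$, on $\{\|u_n\|\le\delta\}$, it follows that

$$E_n\|u_{n+1}\|^2\le(1-cn^{-1/2})\|u_n\|^2+Cn^{-1-\gamma}.$$

Let $I_n$ be the indicator that $\|u_i\|\le\delta$ for $n_0\le i\le n$. Induction gives $E(I_n\|u_n\|^2)=O(n^{-1/2-\gamma})$. Since $n_0$ can be taken arbitrarily large,

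$$\sum_{i\le n}r_i\|u_i\|^2=O_p(n^{1/2}),\qquad R_n^{-1}\sum_{i\le n}r_i\|u_i\|=O_p(n^{1/4}R_n^{-1/2}), \tag{4.11}$$

the second bound following from the first by Cauchy-Schwarz.

Let $\bar\varepsilon_n$ be the mean of the $R_n$ errors that enter $F_1,\dots,F_n$. The martingale $\sum_{i=n_0}^nI_ir_i^{1/2}\{\Sigma(Z_i)-\Sigma(\zeta)\}\xi_{i0}$ has second moment $O(n^{1/2})$. With (4.11) and Taylor's theorem, this gives

$$\tilde F_n=J(\zeta)(\tilde Z_n-\zeta)+\sigma(\theta)\bar\varepsilon_n+o_p(R_n^{-1/2}).$$

Also $J_i=J(\zeta)+W_i(Z_i)+O(c_i+\|u_i\|)$, and the $W_i(Z_i)$ are martingale differences with bounded variances. Hence $\tilde J_n-J(\zeta)=O_p(n^{-1/2})$. By (4.11), its product with $\tilde Z_n-\zeta$ is $o_p(R_n^{-1/2})$. Therefore

$$\tilde Z_n-\tilde J_n^{-1}\tilde F_n-\zeta=-J^{-1}(\zeta)\sigma(\theta)\bar\varepsilon_n+o_p(R_n^{-1/2}).$$

Since $J(\zeta)=D(\theta)\varphi'(\zeta)$,

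$$\hat\theta_n-\theta=-D^{-1}(\theta)\sigma(\theta)\bar\varepsilon_n+o_p(N_n^{-1/2}). \tag{4.12}$$

The central limit theorem for i.i.d. vectors is mixing, that is, it remains true conditionally on any fixed event of positive probability (see Aldous and Eagleson, 1978). The theorem follows. □

The last two proofs share a construction. Let $\Gamma$ be a circle of radius $r$ in $(0,\frac12)^k$, parametrized by arc length $t$. Let $R(t)$ be an orthogonal matrix whose first column is the outward radial direction, whose last column is the unit tangent, and whose other columns are constant. Orient $\Gamma$ so that $\det R(t)=1$. Near $\Gamma$ use the coordinates $z=\Gamma(t)+\sum_{i<k}w_iR(t)e_i$. Given constants $d_i$ and smooth periodic functions $s_i(t)$ and $y(t)>0$, prescribe

$$F(z)=\Big(d_1w_1,\ \dots,\ d_{k-1}w_{k-1},\ y(t)+\tfrac12\sum_{i<k}s_i(t)w_i^2\Big)^t \tag{4.13}$$

in a tube about $\Gamma$ so thin that the last coordinate is positive.

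The map $\varphi$ is a diffeomorphism from $(0,\frac12)^k$ onto the interior of $Q$. Let $\omega:Q\to[0,1]$ be smooth, equal to $1$ near $\varphi(\Gamma)$, and compactly supported in the image of the tube. Choose an interior point $\theta$ with $\theta_k<x_k$ for all $x$ in the support of $\omega$, and set

$$f(x)=\omega(x)F(\varphi^{-1}(x))+\{1-\omega(x)\}(x-\theta). \tag{4.14}$$

The last coordinate of $f$ is positive on the support of $\omega$. So $\theta$ is the only root, and $D(\theta)=I$. Near $\Gamma$, $f\circ\varphi$ is given by (4.13).

PROOF OF THEOREM 3.3. Let $f_0$ be (4.14) with $d_i=1$, $s_i=0$ and $y=1$. Then $f_0\circ\varphi=(w,1)$ on a tube $\|w\|\le\delta$. Any $f$ close enough to $f_0$ in $C^3$ norm satisfies F1 and F2 with one root. For such an $f$, define on the tube

$$v=\sum_{i<k}(e_i^tF)^2\big/(e_k^tF)^2 .$$

This function is uniformly close to $\|w\|^2$. It depends only on the direction of $F$, so $h^t\nabla v=0$ by (1.5).

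Let $V$ be a smooth nondecreasing function of $v$, equal to $0$ for $v\le\delta^2/4$ and to $1$ for $v\ge\delta^2/2$. Put $V=1$ outside the tube. Then $V\in C^2(\mathbb T)$, $V=0$ near $\Gamma$, and $h^t\nabla V=0$ everywhere. By (4.3),

$$V(Z_n)+C\sum_{i\ge n}b_i^2$$

is a nonnegative supermartingale for some $C$.

With normal errors, $H_n(z)$ has full support for every $z$, and so does $Z_{n+1}$. For large $n_0$ the supermartingale is therefore below $1/2$ at time $n_0$ with positive probability. Given this event, the maximal inequality shows that it stays below $1$ forever with probability at least $1/2$. In that case $Z_n$ never leaves the tube, where $\|F\|\ge1/2$. □

PROOF OF THEOREM 3.4. Conjugation by diagonal sign matrices in (3.1) shows that $G(\operatorname{diag}d)=\operatorname{diag}g(d)$ for an analytic map $g:\mathbb R^k\to\mathbb R^k$. Conjugation by permutation matrices shows that permuting the coordinates of $d$ permutes those of $g$. Put $p_i(d)=d_ig_i(d)$, and write $d=(d',d_k)$.

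Every matrix has the form $R_1(\operatorname{diag}d)R_2$ with rotations $R_1,R_2$ and real $d$. The hypotheses on $G$, with permutation symmetry, therefore give two facts:

(a) None of the functions $p_i-p_k$, $i<k$, vanishes identically.

(b) For some $j\le k$, the function $g_j(\cdot,0)$ does not vanish identically.

We need one derivative of $G$ at $\Delta=\operatorname{diag}d$. Fix $i<k$ with $d_i^2\ne d_k^2$, and let $A=e_ie_k^t-e_ke_i^t$. Differentiating (3.1) along rotations generated by $A$ gives, for real $u$ and $v$,

$$G'(\Delta)[uA\Delta+v\Delta A]=-vAG(\Delta)-uG(\Delta)A .$$

For $(u,v)=(-d_i,d_k)/(d_i^2-d_k^2)$, the matrix in brackets is $e_ke_i^t$. So $G'(\Delta)[e_ke_i^t]$ vanishes outside positions $(i,k)$ and $(k,i)$, and its $(i,k)$ entry is

$$\beta_i=\frac{p_i-p_k}{d_i^2-d_k^2}. \tag{4.15}$$

Now take $f$ from (4.14), with $|y'(t)|<\min_{i<k}|d_i|$. We have $\partial z/\partial w_i=R(t)e_i$ and $\partial z/\partial t=(1+w_1/r)R(t)e_k$. Hence, near $\Gamma$,

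$$JR(t)=\operatorname{diag}\big(d',\,y'(t)+O(\|w\|)\big)+\sum_{i<k}s_iw_ie_ke_i^t .$$

By (3.1), equation (3.2) reads $R^t\dot z=-G(JR)F$. Expanding in $w$ and using (4.15),

$$\dot w_i=-(p_i+ys_i\beta_i)w_i+O(\|w\|^2),\qquad\dot t=-yg_k+O(\|w\|), \tag{4.16}$$

where $p_i,\beta_i,g_k$ are evaluated at $(d',y'(t))$. Thus $\Gamma$ is invariant, and $F=ye_k\ne0$ on it. There are two cases in (b).

Suppose that $j<k$. By symmetry, none of the functions $g_i(\cdot,0)$, $i<k$, vanishes identically. By analyticity we can choose $d'$ with $p_i(d',0)\ne0$ for all $i<k$. Take $y=1$, so that $\beta_i=p_i/d_i^2\neq0$, and take $s_i=(1-p_i)/\beta_i$. Then $\dot w=-w+O(\|w\|^2)$, and $\Gamma$ is asymptotically stable.

Suppose that $j=k$. By (a) and analyticity, we can choose $d'$ with nonzero entries so that $g_k(d',0)\ne0$ and none of the functions $(p_i-p_k)(d',\cdot)$ vanishes identically. Take $y=1+\epsilon\sin(t/r)$ with $\epsilon>0$ small. Then $\dot t\ne0$ on $\Gamma$, so $\Gamma$ is a periodic orbit. The range of $y'$ is an interval, so no $\beta_i$ vanishes identically along $\Gamma$. Take $s_i=L\beta_i$. By (4.16), the nontrivial Floquet multipliers are

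$$\exp\Big\{-\oint\frac{p_i+Ly\beta_i^2}{y|g_k|}\,dt\Big\},\qquad i<k .$$

They are all less than $1$ when $L$ is large, and then $\Gamma$ is asymptotically stable. □

## 5. Efficiency and the choice of gain.

By (4.12), $\hat\theta_n$ has the same limit law as the maximum likelihood estimate in the linear normal model with known derivative. This is the standard of efficiency used by Ruppert (1985, Section 5). To first order, dropping his descent condition costs nothing.

For $G=\operatorname{adj}$, the flow preserves $\|F\|^{-k}dz$ away from the roots. Under F1 no neighborhood can then contract onto a compact root-free set, so the conclusion of Theorem 3.4 fails for this gain. The theorem does apply to $\operatorname{adj}M+\epsilon M^t$ for every $\epsilon\ne0$. Adding any multiple of the descent direction, however small, brings spurious attractors back.

Our assumptions are stronger than Ruppert's in three respects. A root must lie in a known box, $f$ has three derivatives, and the errors satisfy E. The results are also asymptotic. The constant $\lambda$ in (4.10) depends on $f$ and $k$ and may be very small. In view of the exponential lower bounds of Hirsch, Papadimitriou and Vavasis (1989) for finding Brouwer fixed points without noise, a short initial phase should not be expected for all $f$ in high dimension.

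## REFERENCES

ALDOUS, D. J. and EAGLESON, G. K. (1978). On mixing and stability of limit theorems. *Ann. Probab.* **6** 325–331.

BENAÏM, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII. Lecture Notes in Math.* **1709** 1–68. Springer, Berlin.

BERESTYCKI, H., KISELEV, A., NOVIKOV, A. and RYZHIK, L. (2010). The explosion problem in a flow. *J. Anal. Math.* **110** 31–65.

BHATTACHARYA, R. N. and RANGA RAO, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley, New York.

BLUM, J. R. (1954). Multidimensional stochastic approximation methods. *Ann. Math. Statist.* **25** 737–744.

BRANIN, F. H. (1972). Widely convergent method for finding multiple solutions of simultaneous nonlinear equations. *IBM J. Res. Develop.* **16** 504–522.

BRENT, R. P. (1972). On the Davidenko-Branin method for solving simultaneous nonlinear equations. *IBM J. Res. Develop.* **16** 434–436.

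CHEN, S., DEVRAJ, A. M., LU, F., BUŠIĆ, A. and MEYN, S. (2020). Zap Q-learning with nonlinear function approximation. *Adv. Neural Inf. Process. Syst.* **33**.

DEREZIŃSKI, M. and MAHONEY, M. W. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. *Adv. Neural Inf. Process. Syst.* **32**.

ENGQUIST, B., REN, K. and YANG, Y. (2022). An algebraically converging stochastic gradient descent algorithm for global optimization. arXiv:2204.05923.

EVANS, L. C. (2010). *Partial Differential Equations*, 2nd ed. Amer. Math. Soc., Providence.

GELFAND, S. B. and MITTER, S. K. (1991). Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* **29** 999–1018.

HIRSCH, M. D., PAPADIMITRIOU, C. H. and VAVASIS, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **5** 379–416.

HSIEH, Y.-P., MERTIKOPOULOS, P. and CEVHER, V. (2021). The limits of min-max optimization algorithms: convergence to spurious non-critical sets. *Proc. 38th Internat. Conf. Machine Learning.* arXiv:2006.09065.

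HUYNH, E. and ENGQUIST, B. (2026). Convergence of a randomized Newton method in nonconvex optimization. arXiv:2609.10465.

LOVÁSZ, L. and SIMONOVITS, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4** 359–412.

MARYAK, J. L. and CHIN, D. C. (2008). Global random optimization by simultaneous perturbation stochastic approximation. *IEEE Trans. Automat. Control* **53** 780–783.

MORRIS, B. and PERES, Y. (2005). Evolving sets, mixing and heat kernel bounds. *Probab. Theory Related Fields* **133** 245–266.

RUPPERT, D. (1985). A Newton-Raphson version of the multivariate Robbins-Monro procedure. *Ann. Statist.* **13** 236–245.

SMALE, S. (1976). A convergent process of price adjustment and global Newton methods. *J. Math. Econom.* **3** 107–120.

YAKOWITZ, S. (1993). A globally convergent stochastic approximation. *SIAM J. Control Optim.* **31** 30–40.
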